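# Iterated De-Biasing Is Locally Minimax for Gaussian Discriminant Analysis in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance-regularized discriminant analysis plugs a regularized precision matrix, which we call the pilot, into Fisher's rule. Xiong et al. proposed de-biasing the resulting projection vector. We determine how much accuracy any correction of the pilot can recover. Our setting has two balanced Gaussian classes, bounded separation, and dimension $p$ proportional to the sample size $m$. The pilot is independent of the training sample and correct up to a bounded spectral factor.

For every limiting covariance spectrum and every alignment of the mean difference with it, we find the exact local asymptotic minimax error among all classifiers, linear or not. One tuning-free algorithm attains it in every case: repeat the de-biasing step about $\log m$ times and combine the iterates on a small held-out set. We characterize when this strictly improves on the plug-in rule. For $\lim p/m\ge1$, we also obtain the exact asymptotic minimax error under a condition number bound.

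## 1 Introduction

Fisher's Linear Discriminant (FLD) needs an inverse covariance matrix, which the sample does not provide in High Dimension Low Sample Size (HDLSS) problems. Covariance-Regularized FLD (CRLD) [Witten and Tibshirani, 2009] substitutes a regularized estimate such as the Graphical Lasso, and inherits its bias.

Xiong et al. [2018] introduced De-Biased FLD (DBLD), which applies one residual correction to the CRLD vector, and they reported gains in accuracy. The two rates compared in their Remark 2 are at least $\sqrt{p\log p/m}$, so neither vanishes when $p$ is comparable to $m$. This leaves their motivating question open. When does de-biasing reduce the classification error, and could some other use of the data reduce it further?

Random matrix theory gives the limiting error of *spectral rules*, whose projection vector is a fixed function of the sample covariance applied to the sample mean difference. The error can be optimized within this family [Serdobolskii, 2000; Dobriban and Wager, 2018; Lolas, 2020]. To our knowledge, no matching lower bound for arbitrary classifiers was available at a general covariance spectrum. Symmetry alone does not give one. A rotation-invariant classifier can still depend nonlinearly on all $2p$ coordinates of the mean difference and the test point in the sample eigenbasis.

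**Our Contributions.** Under the assumptions of Section 3.3, we prove the following.

1. An iterated form of DBLD, called IDBLD, has asymptotic error at most $\Phi(-\sqrt{\mathcal E}/2)$. Here $\mathcal E$ is an explicit functional of two spectral measures, which the algorithm does not need to know (Theorem 1).
2. No classifier does better uniformly over any neighborhood of these measures (Theorem 2 and Corollary 1). This is our main result, and it holds for every limit of $p/m$ in $(0,\infty)$. CRLD attains the bound only when the two measures satisfy one explicit identity (Corollary 2).
3. When $\lim p/m\ge1$, we identify the least favorable spectrum under an eigenvalue bound and compute the minimax error. When $\lim p/m\ge3$, the answer is a one-variable maximum of an elementary function (Theorem 3).

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $\mathsf D_t$ is the unit mass at $t$. Measures converge weakly. For matrices or kernels, $k\preceq k'$ means that $k'-k$ is positive semidefinite. Products of kernels are pointwise.

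## 2 Preliminaries

### 2.1 FLD for Binary Classification

The training sample has $m/2$ independent points from each of $\mathcal N(\mu_+,\Sigma)$ and $\mathcal N(\mu_-,\Sigma)$. Put $\delta=\mu_+-\mu_-$ and $\Theta=\Sigma^{-1}$. Let $\hat\delta$ be the difference of the class sample means, $\bar\mu$ their midpoint, and $S$ the pooled sample covariance. FLD labels $x$ by the sign of $(x-\bar\mu)^\top S^{-1}\hat\delta$.

A *classifier* is any measurable, possibly randomized, function of the training sample and a test point. Its error, $\mathrm{Err}$, is the probability of mislabeling a new point under equal class priors, averaged over the training sample.

### 2.2 Covariance Regularization and De-Biasing

Given a pilot $\hat\Theta\succ0$, CRLD uses the projection vector $\beta^{(0)}=\hat\Theta\hat\delta$. The de-biasing step is

$$\beta^{(k+1)}=\beta^{(k)}+\hat\Theta\big(\hat\delta-S\beta^{(k)}\big).\tag{1}$$

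DBLD takes one such step, with the total sample covariance in place of $S$. That matrix is a multiple of $S$ plus $\hat\delta\hat\delta^\top/4$, so both versions generate the same span of iterates.

We take the pilot to be independent of the training sample and condition on it. After the change of variables $x\mapsto\hat\Theta^{1/2}x$, we may assume $\hat\Theta=I$. **From now on, $\Sigma$ and $\delta$ refer to these whitened coordinates.** An exact pilot thus means $\Sigma=I$.

### 2.3 The Spectral Profile

Let $\Sigma$ have eigenvalues $t_k$ and orthonormal eigenvectors $v_k$. The *profile* of an instance is the pair

$$H_m=\frac1m\sum_{k=1}^p\mathsf D_{t_k},\qquad V_m=\sum_{k=1}^p(v_k^\top\delta)^2\,\mathsf D_{t_k}.$$

For a limiting profile $(H,V)$, call $u>0$ *admissible* if $\int\frac{t}{t+u}\,dH<1$. For admissible $u,v$, define

$$F(u)=\int\frac{dV}{t+u},\qquad k_V(u,v)=\int\frac{t\,dV}{(t+u)(t+v)},\qquad k_H(u,v)=\int\frac{t^2\,dH}{(t+u)(t+v)}.$$

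Then $k_H<1$. Set $\mathcal K=(k_V+4k_H)/(1-k_H)$ and

$$\mathcal E(H,V)=\sup\Big\{2\sum_ic_iF(u_i)-\sum_{i,j}c_ic_j\mathcal K(u_i,u_j)\Big\},\tag{2}$$

where the supremum is over finite families of real $c_i$ and admissible $u_i$.

## 3 The Proposed Algorithm

### 3.1 IDBLD: Iterated De-Biasing of CRLD

**Algorithm 1 (IDBLD).**

1. Hold out $\lceil\sqrt m\rceil$ points of each class. Compute $\hat\delta$ and $S$ from the rest.
2. Compute $\beta^{(0)},\dots,\beta^{(D)}$ by Eq. 1, with $D=\lceil\log m\rceil$.
3. Let the columns of $U$ be a basis of their span.
4. Fit ordinary FLD to the held-out points, using the features $U^\top x$, and return this classifier.

The iterates need not converge, since only their span is used. In whitened coordinates it is the span of $\hat\delta,S\hat\delta,\dots,S^D\hat\delta$.

### 3.2 Complexity Analysis of IDBLD

Each step multiplies one vector by $S$ and one by the pilot. For $p\asymp m$, the whole algorithm takes $O(p^2\log m)$ arithmetic operations once the pilot is available.

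### 3.3 Convergence Analysis of IDBLD

**Assumption 1.** The data follow Section 2.1, and the pilot is independent of them. The whitened covariance has its eigenvalues in $[1/K,K]$ for a constant $K$.

**Assumption 2.** The profiles $(H_m,V_m)$ converge to a pair $(H,V)$ of nonzero finite measures.

In particular, $p/m\to\gamma:=H(\mathbb R)\in(0,\infty)$. Under Assumption 1, every sequence with $p\asymp m$ and $|\delta|\asymp1$ has a subsequence satisfying Assumption 2.

Given a shift $s_0$, a *bin* is an interval $s_0+2^{-j}[i,i+1)$ with integers $i$ and $j\ge0$. A *step function* is a finite linear combination of indicators of bins. Let $\mathcal F$ be the space spanned by step functions and continuous functions.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $S=n^{-1}\sum_{i\le n}z_iz_i^\top$ with i.i.d. $z_i\sim\mathcal N(0,\Sigma)$, and let $\hat\delta\sim\mathcal N(\delta,4\Sigma/n')$ be independent of $S$, where $n/m\to1$ and $n'/m\to1$. For a suitable $s_0$, there are a linear form $A$ and a bilinear form $Q$ on $\mathcal F$ such that, in probability,*

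$$\delta^\top f(S)\hat\delta\to A(f),\qquad \hat\delta^\top f(S)\,\Sigma\,a(S)\hat\delta\to Q(f,a)\qquad(f,a\in\mathcal F).$$

*Moreover, $0<\mathcal E=\sup_f\{2A(f)-Q(f,f)\}<\infty$. This supremum is the same over $\mathcal F$, over polynomials, and over step functions. Restricting Eq. 2 to large $u_i$ does not change its value.*

*The conclusions also hold for a random $\delta$, independent of the sampling noise, with $V_m\to V$ in probability.*

**Proof.** Put $\chi_u=1-\int\frac t{t+u}\,dH$, $\lambda_u=u\chi_u$, $G_u=(S+\lambda_uI)^{-1}$ and $R_u=\chi_uG_u$. We use the anisotropic Marčenko–Pastur law [Rubio and Mestre, 2011, Theorem 1] in the following form. For deterministic matrices $Y$ of bounded trace norm,

$$\operatorname{tr}\big[Y\big(R_u-(\Sigma+uI)^{-1}\big)\big]\to0\quad\text{in probability}.\tag{3}$$

Let $y$ be deterministic with bounded norm, and let $G_u'$ be $G_u$ with $z_1$ omitted. The Sherman–Morrison formula gives
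$$G_uz_1=\frac{G_u'z_1}{1+z_1^\top G_u'z_1/n},\qquad \mathbb E|(G_u-G_u')y|^2=O(1/n).$$
The denominator is at least 1. By concentration of the quadratic form and Eq. 3 with $Y=\Sigma/n$, it tends to $1/\chi_u$. Hence

$$\mathbb E\,y^\top G_uSG_vy=\mathbb E\,(y^\top G_uz_1)(z_1^\top G_vy)=\mathbb E\,y^\top R_u\Sigma R_vy+o(1).$$

For $u\ne v$, we have
$$G_uSG_v=\frac{uR_u-vR_v}{\lambda_u-\lambda_v},\qquad \lambda_u-\lambda_v=(u-v)\big(1-k_H(u,v)\big).$$
Also, $y^\top R_u\Sigma R_vy$ is an $O(n^{-1/2})$-Lipschitz function of $(z_i)$, so its variance tends to zero. Eq. 3 therefore gives

$$y^\top R_u\Sigma R_vy-\frac{y^\top\Sigma(\Sigma+uI)^{-1}(\Sigma+vI)^{-1}y}{1-k_H(u,v)}\to0.\tag{4}$$

Equicontinuity in $v$ extends this to $u=v$.

For continuous $\psi$, we have $\delta^\top\psi(\Sigma)\hat\delta\to\int\psi\,dV$ and $\hat\delta^\top\psi(\Sigma)\hat\delta\to\int\psi\,(dV+4t\,dH)$. Conditioning on $(\delta,\hat\delta)$ in Eqs. 3 and 4, we obtain

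$$\delta^\top R_u\hat\delta\to F(u),\qquad\hat\delta^\top R_u\Sigma R_v\hat\delta\to\mathcal K(u,v),$$

and $\hat\delta^\top R_u\hat\delta$ also has a deterministic limit.

With probability tending to one, $\|S\|\le L:=K(1+\sqrt\gamma)^2+1$. The functions $1/(s+\lambda_u)$, with $u$ in any half-line of admissible values, span a dense subspace of $C[0,L]$. Indeed, a signed measure annihilating them has zero Stieltjes transform. So the limits $A$ and $Q$ exist for continuous functions, and $\hat\delta^\top f(S)\hat\delta\to\int f\,dW$ for a finite measure $W$ on $[0,L]$.

Choose $s_0$ so that no bin endpoint is an atom of $W$. For a step function $f$, there are then continuous $f_k$ and $\eta_k$ with $(f-f_k)^2\le\eta_k$ and $\int\eta_k\,dW\to0$. Since $|(f-f_k)(S)\hat\delta|^2\le\hat\delta^\top\eta_k(S)\hat\delta$, the limits extend to $\mathcal F$.

Both forms are continuous in $L^2(W)$, and each class of functions considered is dense there. So all the suprema agree. They are positive because $A(1)=V(\mathbb R)>0$. They are finite because $2\beta^\top\delta-\beta^\top\Sigma\beta\le\delta^\top\Theta\delta$ for every $\beta$. ∎

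**Theorem 1.** *Under Assumptions 1 and 2,*
$$\limsup_{m\to\infty}\mathrm{Err}(\mathrm{IDBLD})\le\Phi\big(-\tfrac12\sqrt{\mathcal E(H,V)}\big).$$

**Proof.** Condition on the points that were not held out. The features $U^\top x$ are Gaussian in each class, with squared Mahalanobis distance
$$\Delta_U^2=\max_{\beta\in\operatorname{span}U}\big(2\beta^\top\delta-\beta^\top\Sigma\beta\big)\le K|\delta|^2.$$
For every fixed polynomial $f$, the span eventually contains $f(S)\hat\delta$. Lemma 1 gives $\Delta_U^2\ge\mathcal E-o_P(1)$.

FLD is affine invariant, so we may take the features to be $\mathcal N(\pm\Delta_Ue_1/2,I)$. The held-out estimates of their means and covariance have errors $O_P(D/m^{1/4})=o_P(1)$ in norm. The fitted direction is thus $\Delta_Ue_1+o_P(1)$, and the intercept is $o_P(1)$. The conditional error is $\Phi(-\Delta_U/2)+o_P(1)$, and taking expectations finishes the proof. ∎

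### 3.4 Optimality among All Classifiers

**Theorem 2.** *For each $m$, let $t_1,\dots,t_p\in[1/K,K]$ and $\psi_1,\dots,\psi_p\in[0,M]$, where $M$ is a constant. Suppose*
$$\frac1m\sum_k\mathsf D_{t_k}\to H\ne0,\qquad\frac1m\sum_k\psi_k\mathsf D_{t_k}\to V\ne0,$$
*with $H$ finite. Draw a Haar orthogonal matrix $O$ and, independently, $\delta_0\sim\mathcal N(0,\operatorname{diag}(\psi)/m)$. Set $\Sigma=O\operatorname{diag}(t)O^\top$ and $\mu_\pm=\pm O\delta_0/2$.*

*Then every sequence of classifiers, even one that knows all the $t_k$ and $\psi_k$, satisfies*
$$\liminf_{m\to\infty}\mathbb E\,\mathrm{Err}\ge\Phi\big(-\tfrac12\sqrt{\mathcal E(H,V)}\big).$$

The proof moves the test point continuously from one class to the other. The part of this motion that spectral rules miss can be imitated by a small rotation of the parameters. The training data barely detect that rotation, because it only mixes sample eigenvectors with nearly equal eigenvalues.

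**Proof.** An orthogonal transformation of the $m$ observations turns the training sample into $\mathcal D=(\hat\delta,z_1,\dots,z_n)$, with $n=m-1$. Given the parameters, these vectors are independent, with $\hat\delta\sim\mathcal N(\delta,4\Sigma/m)$ and $z_i\sim\mathcal N(0,\Sigma)$. In this proof, $S=n^{-1}\sum_iz_iz_i^\top$. The profile tends to $(H,V)$ in probability, and Lemma 1 applies by rotation invariance.

For $\tau\in[-\frac12,\frac12]$, let the test point be $x=\tau\delta+\xi$, with fresh noise $\xi\sim\mathcal N(0,\Sigma)$. Let $g(\mathcal D,x)\in[0,1]$ be the probability that the classifier outputs $+$, and put $\alpha(\tau)=\mathbb E_\tau g$. Then

$$\mathbb E\,\mathrm{Err}=\tfrac12\big[1-\alpha(\tfrac12)+\alpha(-\tfrac12)\big],\qquad\alpha'(\tau)=\mathbb E_\tau\big[g\,\xi^\top\Theta\delta\big].\tag{5}$$

All estimates below are uniform in $g$ and $\tau$. The variables $|\delta|$, $|\hat\delta|$ and $\|S\|$ have bounded moments of every order, which provides uniform integrability where we pass from probability to expectation.

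*Step 1: the residual.* Fix $\varepsilon>0$ and a step function $f$ with $2A(f)-Q(f,f)\ge\mathcal E-\varepsilon^2$. Replacing $f$ by its best multiple, we also have $Q(f,f)\le\mathcal E$. Comparing $f$ with $f+sa$ for all real $s$ gives

$$|A(a)-Q(f,a)|\le\varepsilon\sqrt{Q(a,a)}\qquad(a\in\mathcal F).\tag{6}$$

Put $\beta=f(S)\hat\delta$ and $w=\delta-\Sigma\beta$, so that $\xi^\top\Theta\delta=\xi^\top\beta+\xi^\top\Theta w$. Steps 2–4 show that the second term contributes little to $\alpha'$.

Constants $C$ depend only on $K$, $M$ and $\gamma$, while $C_f$ may also depend on $f$. Given $(O,S)$, the vectors $w$ and $\hat\delta$ are centered Gaussian, with

$$\operatorname{Cov}(w)\preceq\frac{C_f}mI,\qquad\frac4{Km}I\preceq\operatorname{Cov}(\hat\delta)\preceq\frac CmI.\tag{7}$$

*Step 2: binning the sample spectrum.* Fix $c>0$ and an integer $N$. Suppose $f$ is constant on bins of width $2^{-j_0}$. Let $h$ be any of the $N$ widths $2^{-j_0-1},\dots,2^{-j_0-N}$.

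Consider the at most $L/h+2$ bins of width $h$ that meet $[0,L]$. Let $P_i$ be the spectral projector of $S$ for bin $i$. Call the bin *full* if $\operatorname{rank}P_i\ge chm+1$. Sums over $i$ below run over full bins.

For a full bin, let $\Pi_i$ project onto the vectors in the range of $P_i$ that are orthogonal to $\hat\delta$. Its rank is $r_i\ge chm$. Since $f$ is constant on the bin,
$$\Pi_i\hat\delta=\Pi_i\beta=0.$$
Decompose

$$w=P_*w+w_\parallel+\sum_i\Pi_iw,\qquad P_*=I-\sum_iP_i,\qquad w_\parallel=\sum_i(P_i-\Pi_i)w.$$

When $\|S\|\le L$, the rank of $P_*$ is at most $(L+2)cm+O(1)$. Eq. 7 then gives $\mathbb E|P_*w|^2\le C_fc+o(1)$.

Next, $w_\parallel=a(S)\hat\delta$, where the step function $a$ equals $a_i=\hat\delta^\top P_iw/|P_i\hat\delta|^2$ on full bins and zero elsewhere. By Eq. 7 and Gaussian concentration,

$$\max_i|a_i|\le\max_i\frac{|P_iw|}{|P_i\hat\delta|}\le C_f\quad\text{with probability tending to one}.\tag{8}$$

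On this event, $a$ lies in a bounded subset of a fixed finite-dimensional space, where the convergence in Lemma 1 is uniform. By Eq. 6,

$$|w_\parallel|^2=w^\top a(S)\hat\delta=A(a)-Q(f,a)+o_P(1)\le\varepsilon\sqrt K\,|w_\parallel|+o_P(1).$$

Thus $|w_\parallel|\le\varepsilon\sqrt K+o_P(1)$, and

$$\mathbb E\big|\xi^\top\Theta(P_*w+w_\parallel)\big|\le C\varepsilon+C_f\sqrt c+o(1).\tag{9}$$

*Step 3: integration by parts over rotations.* Given $(\mathcal D,x,\delta_0)$, the density of $O$ with respect to Haar measure is proportional to $e^{\mathcal L}$, where

$$\mathcal L=-\tfrac n2\operatorname{tr}(\Theta S)-\tfrac m8(\hat\delta-\delta)^\top\Theta(\hat\delta-\delta)-\tfrac12(x-\tau\delta)^\top\Theta(x-\tau\delta).$$

Fix a full bin. Put $y_i=\Pi_ix$, and let $e_1,\dots,e_{r_i}$ be an orthonormal basis of the range of $\Pi_i$. The antisymmetric matrices $\Omega_j=e_jy_i^\top-y_ie_j^\top$ depend only on $(\mathcal D,x)$. They annihilate $\hat\delta$ and $\beta$.

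Let $\partial_j$ denote differentiation along $O\mapsto e^{s\Omega_j}O$ at $s=0$. In $\mathcal L$, this has the same effect as rotating the data and $x$ by $e^{-s\Omega_j}$. With $\Gamma=S\Theta-\Theta S$, we get

$$\partial_jw=\Omega_jw,\qquad\partial_j\mathcal L=n\,y_i^\top\Gamma e_j+\xi^\top\Theta\big(|y_i|^2e_j-(e_j^\top y_i)y_i\big).$$

By invariance of Haar measure, $\partial_j(e_j^\top w)+(e_j^\top w)\,\partial_j\mathcal L$ has conditional mean zero. Sum over $j$, using $\sum_je_j^\top\Omega_jw=(r_i-1)y_i^\top w$, and divide by $|y_i|^2$. This gives the exact identity

$$\mathbb E_\tau\left[\xi^\top\Theta\Pi_iw+\frac{n\,y_i^\top\Gamma\Pi_iw}{|y_i|^2}+\frac{(y_i^\top w)(r_i-1-\xi^\top\Theta y_i)}{|y_i|^2}\;\middle|\;\mathcal D,x\right]=0.\tag{10}$$

To bound the last two terms, condition instead on the parameters and $\mathcal D$, so that only $\xi$ is random. We have the following facts.

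- The variable $|y_i|^2$ stochastically dominates $\chi^2_{r_i}/K$. So every fixed moment of $m/|y_i|^2$ is bounded for large $m$.
- The ratio $|y_i|^2/\operatorname{tr}(\Pi_i\Sigma)$ tends to one in probability.
- The variable $\xi^\top\Theta y_i$ has mean $r_i$ and variance at most $C(r_i+|\delta|^2)$.
- The variables $y_i^\top w$ and $y_i^\top\Gamma\Pi_iw$ are linear in $x$, and their unconditional moments are bounded.

The third term in Eq. 10 therefore tends to zero in $L^1$. In the second term, replacing $|y_i|^2$ by $\operatorname{tr}(\Pi_i\Sigma)$ costs $o(1)$ in $L^1$. The number of bins is bounded, and fullness is determined by $\mathcal D$. Multiplying Eq. 10 by $g$ and summing gives

$$\Big|\mathbb E_\tau\Big[g\sum_i\xi^\top\Theta\Pi_iw\Big]\Big|\le\mathbb E_\tau|x^\top v|+o(1)\le C\big(\mathbb E|v|^2\big)^{1/2}+o(1),\tag{11}$$

where
$$v=\sum_i\frac{n}{\operatorname{tr}(\Pi_i\Sigma)}\,\Pi_i\Gamma\Pi_iw$$
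does not depend on $\xi$.

*Step 4: choosing the bin width.* Put $X_h=h^{-1}\sum_iP_i\Gamma P_i$. On each bin, $S$ is within $h/2$ of a scalar, so $\|X_h\|\le K$. Since $\operatorname{tr}(\Pi_i\Sigma)\ge chm/K$ and $X_h$ is block diagonal,

$$|v|\le\frac Kc\Big|X_h\sum_i\Pi_iw\Big|\le\frac Kc\Big(|X_hw|+\max_i|a_i|\,|X_h\hat\delta|\Big).$$

Off the event in Eq. 8, we use $|v|\le K^2|w|/c$. The matrix $X_h$ is a function of $(O,S)$, so Eq. 7 yields

$$\mathbb E|v|^2\le\frac{C_f}{c^2m}\,\mathbb E\|X_h\|_F^2+o(1).$$

In an eigenbasis of $S$, with eigenvalues $s_k$, we have $\Gamma_{kl}=(s_k-s_l)\Theta_{kl}$. Summing a geometric series over the $N$ dyadic widths,

$$\sum_h\|X_h\|_F^2\le\sum_{k,l}\Theta_{kl}^2\sum_{h\ge|s_k-s_l|}\frac{(s_k-s_l)^2}{h^2}\le\frac43\|\Theta\|_F^2\le\frac43K^2p.$$

For each $m$, one of the widths therefore has $\mathbb E\|X_h\|_F^2\le Cm/N$. We use that width. Together with Eqs. 9 and 11, this gives

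$$\big|\mathbb E_\tau[g\,\xi^\top\Theta w]\big|\le C\varepsilon+C_f\sqrt c+\frac{C_f}{c\sqrt N}+o(1).\tag{12}$$

*Step 5: a differential inequality.* Write $\xi^\top\beta=(\beta^\top\Sigma\beta)^{1/2}Z$ with $Z$ standard normal. Recall that $\beta^\top\Sigma\beta\to Q(f,f)\le\mathcal E$. Among $[0,1]$-valued variables $g$ of mean $\alpha$, an upper-tail indicator of $Z$ maximizes $\mathbb E[gZ]$. So $\mathbb E_\tau[gZ]\le\mathcal I(\alpha(\tau))$, where $\mathcal I=\varphi\circ\Phi^{-1}$.

Fix $\eta>0$. In Eq. 12, choose $\varepsilon$, then $c$, then $N$. For all large $m$, Eq. 5 gives
$$\alpha'(\tau)\le\sqrt{\mathcal E}\,\mathcal I(\alpha(\tau))+\eta .$$

Let $\ell=\alpha(\frac12)-\alpha(-\frac12)$, and assume $\ell>0$, since otherwise the error is at least $\frac12$. The function $\mathcal I$ is symmetric and unimodal about $\frac12$, so

$$\int_{(1-\ell)/2}^{(1+\ell)/2}\frac{dz}{\sqrt{\mathcal E}\,\mathcal I(z)+\eta}\le\int_{\alpha(-1/2)}^{\alpha(1/2)}\frac{dz}{\sqrt{\mathcal E}\,\mathcal I(z)+\eta}\le1.$$

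Let $m\to\infty$ and then $\eta\downarrow0$. Since $(\Phi^{-1})'=1/\mathcal I$, we get $\limsup(1+\ell)/2\le\Phi(\sqrt{\mathcal E}/2)$. By Eq. 5, this is the claim. ∎

**Remark 1.** For a rotation-invariant classifier, the error averaged over $\delta_0$ does not depend on $O$. For such classifiers, Theorem 2 holds along every fixed sequence of covariance matrices with the stated eigenvalues.

We will use a monotonicity property. Note that $\mathcal K+4=(k_V+4)/(1-k_H)$. The Schur product theorem gives

$$\frac1{1-k_H}\preceq\frac1{1-k_{H'}}\ \text{ on a half-line}\quad\Longrightarrow\quad\mathcal E(H,V)\ge\mathcal E(H',V).\tag{13}$$

Expanding the geometric series shows that the hypothesis holds whenever $H\le H'$.

**Corollary 1 (local minimax error).** *Let $H,V$ be any nonzero finite measures on $[1/K,K]$. For a weak neighborhood $\mathcal U$ of $(H,V)$, let $\mathcal R_m(\mathcal U)$ be the minimax error over all instances that satisfy Assumption 1 and have profile in $\mathcal U$. (This lets $p/m$ vary near $\gamma$.) Then*

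$$\inf_{\mathcal U}\liminf_m\mathcal R_m(\mathcal U)=\inf_{\mathcal U}\limsup_m\mathcal R_m(\mathcal U)=\Phi\big(-\tfrac12\sqrt{\mathcal E(H,V)}\big).$$

*The same holds with the worst-case error of IDBLD in place of $\mathcal R_m$.*

**Proof.** If the upper bound failed for IDBLD, shrinking the neighborhoods would produce a sequence of instances contradicting Theorem 1.

For the lower bound, take $\eta>0$ so small that $(H+\eta V,V)$ is interior to $\mathcal U$. Apply Theorem 2 with two groups of coordinates. The first has limiting spectrum $H$ and $\psi_k=0$. The second has limiting spectrum $\eta V$ and $\psi_k=1/\eta$. The random profile lies in $\mathcal U$ with probability tending to one, and $\mathcal E(H+\eta V,V)\le\mathcal E(H,V)$ by Eq. 13. ∎

**Corollary 2 (when de-biasing helps).** *Under Assumptions 1 and 2, the error of CRLD tends to $\Phi(-\sqrt{\mathcal E_0}/2)$, where*
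$$\mathcal E_0=\frac{V(\mathbb R)^2}{\int t\,dV+4\int t^2\,dH}.$$
*We have $\mathcal E=\mathcal E_0$ if and only if $(t_0-t)\,dV=4t^2\,dH$ for some $t_0>0$. At every other profile, IDBLD has strictly smaller asymptotic error than CRLD.*

**Proof.** CRLD corresponds to $f=1$, and $\mathcal E_0=A(1)^2/Q(1,1)$. The error in $\bar\mu$ is independent of $\hat\delta$ and has covariance $\Sigma/m$, so it shifts the threshold by $o_P(1)$. This gives the limit.

Equality holds exactly when a positive constant $1/t_0$ maximizes $2A(f)-Q(f,f)$, that is, when $t_0A=Q(1,\cdot)$. It suffices to test this on resolvents, where by Eq. 3 it reads
$$t_0\int\frac{dV}{t+u}=\int\frac{t\,dV+4t^2\,dH}{t+u}\qquad\text{for all large }u.$$
Uniqueness of Stieltjes transforms finishes the proof. ∎

### 3.5 Worst-Case Analysis under HDLSS Settings

Let $\kappa=K^2>1$ and $0<\Delta<B$. Let $\mathcal P$ contain the instances that satisfy Assumption 1 and $\Delta^2\le\delta^\top\Theta\delta\le B^2$. On $\ell_2$, let $T(c_0,c_1,\dots)=(c_1,c_2,\dots)$ and $e=(1,0,\dots)$. Put $\nu=4\gamma/\Delta^2$ and

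$$M_t=t\Big(I-\frac{1-t}{\sqrt\gamma}\,T\Big)^{-1},\qquad r(c,t)=|e-M_tc|^2+\nu|c|^2,\qquad\rho=\min_{c\in\ell_2}\ \max_{1/\kappa\le t\le1}r(c,t).$$

**Theorem 3.** *Let $p/m\to\gamma\in[1,\infty)$. The minimax error over $\mathcal P$ and the worst-case error of IDBLD both converge to*
$$\Phi\big(-\tfrac\Delta2\sqrt{1-\rho}\big).$$
*If $\gamma\ge3$, then*

$$\rho=\max_{0\le\theta\le1}\Big\{\nu b+(1-\theta)\big(1-b/\kappa\big)^2\omega\Big\},\tag{14}$$

*where*
$$b=\frac\theta{\theta+\nu},\qquad\Lambda=\frac{1-\theta}{\kappa^2(\theta+\nu)},\qquad\zeta=\frac{1-1/\kappa}{\sqrt\gamma},$$
*and $\omega\in(0,1]$ is the smaller root of $\zeta^2\omega^2-(1+\zeta^2+\Lambda)\omega+1=0$.*

**Proof.** Rescale the data so that the eigenvalues lie in $[1/\kappa,1]$.

*Step 1: the spectrum $H_*=\gamma\mathsf D_1$.* This step needs only $\gamma>(1-1/\kappa)^2$. Define $\mathbf k_q=((\sqrt\gamma\,q)^j)_{j\ge0}$. For large $u$, put $q=1/(1+u)$ and $\mathbf a_u=q\mathbf k_q$. These vectors span a dense subspace of $\ell_2$, and $M_t\mathbf a_u=\frac t{t+u}\mathbf k_q$. With $J=1/(1-k_{H_*})$, we have

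$$\gamma\langle\mathbf a_u,\mathbf a_v\rangle=J(u,v)-1,\qquad\langle M_t\mathbf a_u,M_t\mathbf a_v\rangle=\frac{t^2J(u,v)}{(t+u)(t+v)}.\tag{15}$$

Let $dV=\Delta^2t\,d\pi$ for a probability measure $\pi$. Substituting Eq. 15 into Eq. 2 gives

$$\mathcal E(H_*,V)=\Delta^2\Big(1-\min_c\int r(c,t)\,d\pi(t)\Big).\tag{16}$$

The integral is continuous and convex in $c$, and it is linear in $\pi$, which ranges over a compact convex set. By the minimax theorem, $\min_\pi\mathcal E(H_*,V)=\Delta^2(1-\rho)$. This value is nondecreasing in $\Delta$. It is continuous in $(\gamma,\Delta)$, because only vectors with $|c|^2\le1/\nu$ matter.

*Step 2: $H_*$ is least favorable.* For $\gamma\ge1$, the Neumann series gives $\|M_t\|\le t/(1-(1-t)/\sqrt\gamma)\le1$. So the kernel $\langle M_t\mathbf a_u,M_t\mathbf a_v\rangle$ is dominated by $\langle\mathbf a_u,\mathbf a_v\rangle$.

Integrate against any $H$ of mass $\gamma$. By Eq. 15, $k_HJ\preceq J-1$, that is, $1\preceq(1-k_H)J$. Multiplying by the positive semidefinite kernel $1/(1-k_H)$ gives $1/(1-k_H)\preceq J$. By Eq. 13,
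$$\mathcal E(H,V)\ge\mathcal E(H_*,V).$$
Every sequence in $\mathcal P$ has a subsequence with convergent profiles, so Theorem 1 gives the upper bound.

For the lower bound, take $\gamma'$ slightly below $\gamma$ and $\Delta'\in(\Delta,B)$. Let $V$ attain the minimum in Step 1 for $(\gamma',\Delta')$. Put $H=\gamma'\mathsf D_1+\eta V$, with $\eta$ chosen to make the total mass $\gamma$. Use the two-group prior from Corollary 1 in dimension $p$. It lies in $\mathcal P$ with probability tending to one, and $\mathcal E(H,V)\le\mathcal E(\gamma'\mathsf D_1,V)$. Apply Theorem 2 and let $(\gamma',\Delta')\to(\gamma,\Delta)$.

*Step 3: two-point measures.* Let $\pi=\theta\mathsf D_1+(1-\theta)\mathsf D_{1/\kappa}$ and $Y=I-\zeta T$. Since $Ye=e$,

$$\int r\,d\pi=\nu b+(\theta+\nu)\Big[|c-be|^2+\Lambda\,|Y^{-1}(c-\kappa e)|^2\Big].$$

The unique minimizer is $c=be+(\kappa-b)\Lambda(\Lambda I+YY^\top)^{-1}e$. The minimum of the bracket is $(\kappa-b)^2\Lambda\langle e,(\Lambda I+YY^\top)^{-1}e\rangle$.

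We have $YY^\top=(1+\zeta^2)I-\zeta(T+T^\top)$. Direct substitution then gives
$$(\Lambda I+YY^\top)^{-1}e=\omega\,\mathbf k_q,\qquad q=\zeta\omega/\sqrt\gamma\le1/\gamma.$$
Thus $\min_c\int r\,d\pi$ is the expression in braces in Eq. 14. By the minimax theorem, the right side of Eq. 14 equals $\min_c\max\{r(c,1/\kappa),r(c,1)\}$. This minimum is attained at some $c^*=be+d\,\mathbf k_q$ with $b,d\ge0$.

*Step 4: two points suffice when $\gamma\ge3$.* It remains to show that $r(c^*,\cdot)$ is largest at an endpoint. Use the increasing change of variable $y=t/(1-(1-t)q)\in(0,1]$. Then

$$|e-M_tc^*|^2=(1-\phi(y))^2+C_0y^2,\qquad\phi(y)=dy+\frac{b(1-q)y}{1-qy},$$

with a constant $C_0\ge0$. The derivative in $y$ is $2y\,[C_0-(1-\phi)\phi'/y]$.

Since $q\le1/3$, the function $y(1-qy)^2$ increases on $(0,1]$, so $\phi'/y$ is nonincreasing. Hence $(1-\phi)\phi'/y$ is nonincreasing while $\phi<1$, and it is nonpositive afterwards. The derivative can change sign only from negative to positive, so the maximum is at an endpoint. ∎

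**Remark 2.** Setting $\zeta=\nu=0$ in Eq. 14 gives $\rho=(\kappa-1)^2/(\kappa+1)^2$. This is the Kantorovich constant that appears in the analysis of the independence rule by Bickel and Levina [2004]. The parameter $\nu$ accounts for estimating the means, and $\zeta$ accounts for the gain from de-biasing.

## 4 Examples

The following values are evaluations of limiting formulas. We report no simulations.

### 4.1 An Exact Pilot

Let $\Sigma=I$ and $|\delta|=\Delta$. Corollary 2 gives $\mathcal E=\mathcal E_0=\Delta^4/(\Delta^2+4\gamma)$, so de-biasing has nothing to gain.

A single step of unit length can lose a great deal. With the total covariance, as in DBLD, its inner product with $\delta$ tends to $(1-\gamma-\Delta^2/4)\Delta^2$. This is negative when $\gamma\ge1$, and the limiting error then exceeds $1/2$. For this reason, Algorithm 1 learns the weights of the iterates.

### 4.2 A Pilot That Misses One Direction

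Let $\Sigma$ have eigenvalue $1/10$ along $\delta$ and eigenvalue $1$ elsewhere, with $\delta^\top\Theta\delta=36$. Eq. 16 and Step 3 above, with $\theta=0$ and $\kappa=10$, give $\mathcal E=36(1-\omega)$.

| $\gamma$ | $\mathcal E_0$ | $\mathcal E$ | CRLD error | Local minimax error |
|---|---|---|---|---|
| 1 | 2.97 | 7.30 | 19.4% | 8.8% |
| 3 | 1.05 | 1.40 | 30.4% | 27.7% |

## 5 Related Work and Discussion

The closest results concern spectral rules. Dobriban and Wager [2018] found the limiting error of ridge-regularized FLD. Serdobolskii [2000] optimized over mixtures of ridge rules, and Lolas [2020] optimized over shrinkage functions in a random-means model. Lemma 1 is a computation of the same kind, and we claim no novelty for it. The new step is Theorem 2, which shows that the optimum within this family also bounds every other classifier. The least favorable spectrum and the minimax value in Theorem 3 are, to our knowledge, new as well.

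Earlier lower bounds address other regimes. Rohban et al. [2013] prove an impossibility result when the dimension grows faster than the sample size. Cai and Zhang [2019] obtain minimax rates for a sparse discriminant vector. Lelarge and Miolane [2019] find the exact Bayes error when the covariance is the identity.

Higher-order corrections have been used to estimate scalar functionals [Kong and Valiant, 2018; Chang and Kuchibhotla, 2026] and precision matrices [Bodnar et al., 2026]. The span in Algorithm 1 is the Krylov space of preconditioned conjugate gradients and partial least squares.

Two tools in our proofs are classical. Eq. 10 is an integration by parts for Haar measure, of Schwinger–Dyson type. The kernel comparison in Theorem 3 follows the reproducing-kernel proof of Littlewood's subordination principle [Jury, 2007].

**Discussion and Future Work.** The lower bounds treat the pilot as a black box. They do not rule out gains from further knowledge of the eigenvectors, such as sparsity that the pilot has left unused. They hold on average over a prior, or in the worst case over a neighborhood, and we do not claim them at each fixed $\delta$. Our analysis does not cover a pilot fitted on the same observations, as in the experiments of Xiong et al. We also leave open convergence rates and the least favorable spectrum for $\gamma<1$.

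## 6 Conclusion

For balanced Gaussian classes in proportional dimension, with an independent pilot of bounded spectral error, iterating the de-biasing step of Xiong et al. attains the exact local asymptotic minimax error. It strictly improves on the plug-in rule outside one explicit family of profiles. When $\lim p/m\ge1$, it is also asymptotically minimax under a condition number bound, without knowing that bound.
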